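\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{Vol}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\bfseries The Optimal Complexity of High-Order Algorithms\\ for Convex Pareto-Front Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We determine, up to constant factors, how many evaluations of $m$ convex objectives and of their first $p$ derivatives are needed to reconstruct the entire Pareto front with accuracy $\eps$, when the $p$th derivatives are Lipschitz continuous.
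For convex objectives, the answer is $\Theta(\eps^{-(m-1)/2-2/(3p+1)})$. Thus, at every order $p$, the front costs as much as $\eps^{-(m-1)/2}$ unrelated single-objective problems.
For strongly convex objectives, the answer is $\Theta(\eps^{-(m-1)/(2p)})$, so the order of the models divides the exponent. It becomes $\Theta(\eps^{-(m-1)/(p+1)})$ if the objective values must be certified as well.
We also obtain the whole transition between the two cases as a function of the strong convexity modulus, with no logarithmic gap.
The upper bounds are attained by a deterministic algorithm and involve neither the dimension nor the size of the list of points. The lower bounds hold for randomized algorithms that receive derivatives of all orders, even when coverage of the front is measured only by hypervolume.
Their main ingredient is a convex problem with uniformly bounded derivatives whose Pareto set is folded as many times as convexity allows.

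\bigskip
\noindent\textbf{MSC subject classifications.} 90C29. 90C25. 90C60. 65Y20.

\section{Introduction}
Our subject is the unconstrained multiobjective problem
\begin{equation}\label{prob}
\min_{x\in\R^n} F(x):=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
where $m\ge2$ and each $f_i$ is convex with a Lipschitz continuous derivative of order $p\ge1$.

Much is known about the cost of computing one approximate solution. Upper bounds are available for first-order methods~\cite{FVV}, regularized Newton methods~\cite{WWH} and high-order regularization~\cite{CDM}, and lower bounds can be transferred from the single-objective case~\cite{Sampaio}.

Less is known about the cost of the whole front. Cristofari, De Santis, Lucidi and Liuzzi~\cite{HOP} introduced the algorithm HOP, which updates a list of points by $p$th-order regularized models. Using the hypervolume argument of~\cite{CDGR}, they bounded by $\cO(|X(\eps)|\eps^{-m(p+1)/p})$ the number of evaluations needed to make the list $\eps$-stationary. Here $|X(\eps)|$ is the largest size of the list, and the objectives may be nonconvex. This guarantee does not say how much of the front the list covers, and no lower bound accompanies it. The convex and strongly convex cases, in which one can ask for the true front, are left open in~\cite[Section~7]{HOP}.

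In those cases, two lines of work are closest to ours. The first counts scalarized problems. The number $\eps^{-(m-1)/2}$ is classical in the polyhedral approximation of convex bodies~\cite{Dudley} and in the analysis of sandwich algorithms~\cite{Rote,LK}. It gives no lower bound on evaluations, since one Taylor model can solve many scalarized problems at once. For example, a single second-order evaluation determines the whole front of a quadratic problem.
The second line exploits this sharing of information by path following. For strongly convex problems, a grid of weights of mesh $h$ is handled in~\cite{BDK} with $\cO(h^{-(m-1)}\log\log(1/\eps))$ Newton steps after an initial solve. For one-parameter paths, gradient accuracy $\delta$ is reached in~\cite{LG} with $\cO(\delta^{-1/2})$ Hessian evaluations under additional smoothness.

This leaves a basic question about the approach of~\cite{HOP}. \emph{Do high-order models only make each point of the front cheaper, or do they also weaken the exponential dependence on the number of objectives?}

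\subsection{Main Contributions}
Let $\mu\ge0$ be the strong convexity modulus, with the other parameters normalized to one. We ask for a finite set of $\eps$-efficient points that covers the front within $\eps$. The set is \emph{certified} if it comes with bounds on its objective values that also cover the front (Definition~\ref{def:rec}). Theorems~\ref{th:upper} and~\ref{th:lower} show that, for all $\eps$ and $\mu$ below a constant, the optimal number of evaluations is as follows, up to factors depending only on $m$ and $p$.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c}\hline
range of $\mu$ & reconstruction & certified reconstruction\\\hline
$0\le\mu\le\eps$ & $\eps^{-\frac{m-1}2-\frac2{3p+1}}$ & same\\
$\eps\le\mu\le\eps^{\frac{p-1}{p+1}}$ & $\eps^{-\frac{m-1}2}\,(\eps^{p-1}/\mu^{p+1})^{\frac1{3p+1}}$ & same\\
$\mu\ge\eps^{\frac{p-1}{p+1}}$ & $(\mu^{p+1}\eps)^{-\frac{m-1}{2p}}$ & $\mu^{-\frac{m-1}2}\eps^{-\frac{m-1}{p+1}}$\\\hline
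\end{tabular}
\end{center}

\begin{enumerate}[label=\arabic*.]
\item Without strong convexity, the complexity is $\eps^{-(m-1)/2}$ times the optimal cost $\eps^{-2/(3p+1)}$ of one single-objective problem. In the worst case, no warm start, continuation or reuse of models saves more than a constant factor.
\item With a fixed $\mu>0$, high order does weaken the dependence on $m$. The change takes place at $\mu\asymp\eps^{(p-1)/(p+1)}$. For $p\ge2$, finding points that attain the front is then polynomially cheaper than learning where the front lies.
\item The lower bounds apply to every randomized algorithm, may not be avoided by using derivatives of order above $p$, and persist when coverage is measured by hypervolume.
\end{enumerate}

The main difficulty is the lower bound for $p\ge2$. A feature of height $\eps$ in a function with bounded $(p+1)$th derivative has width at least of order $\eps^{1/(p+1)}$. A flat Pareto set of bounded diameter has room for only $\eps^{-(m-1)/(p+1)}$ such features, which suggests that high order should always reduce the exponent. We show that it does not, by folding the Pareto set repeatedly with only a constant total loss in convexity, smoothness and diameter.

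The folding is inspired by the iterated reflections of~\cite{BN} and by the exponentially complex, piecewise linear solution paths of~\cite{GJM}. A smooth convex function with a regularization path of infinite length appears in~\cite{BP}. What we add is a smooth construction with sharp quantitative bounds. To our knowledge, no matching bounds for high-order reconstruction of the front were available before.

\subsection{Notation and contents}
We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors. Vector inequalities are componentwise, and $\one$ has all entries equal to one. We set $d:=m-1$, let $\Lambda$ be the unit simplex of $\R^m$, and write $f_\lambda:=\lambda^TF$ for $\lambda\in\Lambda$. The letters $c$ and $C$ denote positive constants depending only on $m$ and $p$, which may change between occurrences unless they have a subscript. The symbol $\asymp$ means equality up to such constants.

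Section~\ref{sec:prel} defines the problem class and the accuracy criteria. Section~\ref{sec:models} describes what high-order models can achieve, and Section~\ref{sec:shop} gives the algorithm and the upper bounds. The folded Pareto set is built in Section~\ref{sec:fold} and used for the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
We place the starting point at the origin.

\begin{assumption}\label{ass}
There are known $L,R>0$ and $\mu\ge0$ such that
\begin{enumerate}
\item each $f_i-\frac\mu2\|\cdot\|^2$ is convex;
\item each $\nabla^pf_i$ is $L$-Lipschitz continuous, and $\|\nabla^jf_i(0)\|\le LR^{p+1-j}$ for $j=1,\ldots,p$;
\item each $f_\lambda$, $\lambda\in\Lambda$, has a minimizer of norm at most $R$.
\end{enumerate}
\end{assumption}

The bounds at the origin fix the scale of the front, and can always be met by increasing $L$. Replacing $F$ by $F(R\,\cdot)/(LR^{p+1})$ replaces $\eps$ by $\eps/(LR^{p+1})$ and $\mu$ by $\mu/(LR^{p-1})$. We therefore take $L=R=1$, which forces $\mu\le1$, and denote by $\cF(\mu)$ the resulting class of problems in all dimensions.

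An \emph{evaluation} at $x$ returns $F(x)$ and the derivatives of all objectives up to order $p$. We count evaluations only. In particular, an algorithm may return points that it has not evaluated.

The hypervolume of $A\subseteq\R^m$ is
\[
HI(A):=\vol\{b\le\rho:\ a\le b\text{ for some }a\in A\},\qquad \rho:=F(0)+2\cdot\one .
\]

\begin{definition}[Reconstruction]\label{def:rec}
A point $x$ is \emph{$\eps$-efficient} if no $x'$ satisfies $F(x')<F(x)-\eps\one$. A finite list $X=(x^1,\ldots,x^J)$ of $\eps$-efficient points is
\begin{enumerate}
\item an \emph{$\eps$-reconstruction} if, for every $x'\in\R^n$, some $j$ satisfies $F(x^j)\le F(x')+\eps\one$;
\item a \emph{certified $\eps$-reconstruction} if it comes with vectors $y^j\ge F(x^j)$ such that, for every $x'\in\R^n$, some $j$ satisfies $y^j\le F(x')+\eps\one$;
\item a \emph{weak $\eps$-reconstruction} if $HI(F(\R^n))-HI(F(X))\le\eps$.
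\end{enumerate}
\end{definition}

Without the efficiency requirement, a fine net of a large ball would satisfy (i) at no cost.

\begin{remark}\label{rem:weak}
For $F\in\cF(\mu)$, an $\eps$-reconstruction is a weak $m3^{m-1}\eps$-reconstruction. Indeed, convexity gives $\min f_i\ge f_i(0)-1$, so the region measured by $HI(F(\R^n))$ lies in the box $[\rho-3\cdot\one,\rho]$. If $b$ is in this region and $b\le\rho-\eps\one$, then $b+\eps\one$ is in the region measured by $HI(F(X))$.
\end{remark}

The table in the introduction can be written as a single formula. For $q\in\{p,p+1\}$, let
\begin{equation}\label{N}
\kappa:=\frac{\eps^{(p-1)/2}}{\max\{\mu,\eps\}^{(p+1)/2}},\qquad
\cN_q(\eps,\mu):=\eps^{-d/2}\cdot
\begin{cases}\kappa^{2/(3p+1)}&\text{if }\kappa\ge1,\\ \kappa^{d/q}&\text{if }\kappa<1.\end{cases}
\end{equation}
Changing $\eps$ or $\max\{\mu,\eps\}$ by a constant factor changes $\cN_q$ by at most a constant factor.

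\subsection{From weighted sums to the front}
Let $\varphi(\lambda):=\min_xf_\lambda(x)$. The next lemma shows that it is enough to be able to minimize every weighted sum approximately.

\begin{lemma}\label{lem:select}
Let $F\in\cF(\mu)$ with $F(0)=0$. Suppose that maps $\xi:\Lambda\to\R^n$ and $y:\Lambda\to\R^m$ satisfy, for a known $\bar C>0$,
\begin{equation}\label{select}
F(\xi(\lambda))\le y(\lambda),\qquad \|y(\lambda)\|\le\bar C,\qquad \lambda^Ty(\lambda)\le\varphi(\lambda)+\eps/4\qquad\forall\lambda\in\Lambda.
\end{equation}
Then an $\eps$-reconstruction can be formed from finitely many values of $\xi$, and a certified one from finitely many values of $\xi$ and $y$, with no evaluation.
\end{lemma}

\begin{proof}
By Taylor's formula, $\|F\|\le2\sqrt m$ on the unit ball, so $\varphi$ is $2\sqrt m$-Lipschitz continuous. Take a finite continuous partition of unity $\{\theta_j\}$ on $\Lambda$, with $\theta_j$ supported within distance $\eps/(4\bar C+8\sqrt m)$ of a point $\lambda^j\in\Lambda$. Set
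\[
\hat x(\lambda):=\sum_j\theta_j(\lambda)\xi(\lambda^j),\qquad \hat y(\lambda):=\sum_j\theta_j(\lambda)y(\lambda^j).
\]
By convexity and~\eqref{select}, we have $F(\hat x(\lambda))\le\hat y(\lambda)$ and $\lambda^T\hat y(\lambda)\le\varphi(\lambda)+\eps/2$. In particular, every $\hat x(\lambda)$ is $\eps$-efficient.

Given $x'$, consider the map that sends $\lambda$ to the projection of $\lambda+\hat y(\lambda)-F(x')$ onto $\Lambda$. By Brouwer's theorem it has a fixed point $\lambda$. This point maximizes over $\Lambda$ the linear function with coefficients $\hat y(\lambda)-F(x')$, and so
\[
\max_i\,(\hat y_i(\lambda)-f_i(x'))=\lambda^T\hat y(\lambda)-f_\lambda(x')\le\eps/2 .
\]
Finally, take a finite $\Lambda'\subset\Lambda$ such that each $\lambda$ has some $\lambda'\in\Lambda'$ with $\sum_j|\theta_j(\lambda)-\theta_j(\lambda')|\le\eps/(2\bar C)$. Then $\hat y(\lambda')\le\hat y(\lambda)+\frac\eps2\one$. The points $\hat x(\lambda')$ and the vectors $\hat y(\lambda')$, $\lambda'\in\Lambda'$, form a certified $\eps$-reconstruction. The points alone do not depend on $y$.
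\end{proof}

\section{High-order regularized models}\label{sec:models}
Let $F\in\cF(\mu)$ and $\eps\in(0,1]$. After one evaluation, we may assume that $F(0)=0$. We work with
\[
\tilde f_i:=f_i+\frac\eps{16}\|\cdot\|^2,\qquad \tilde\mu:=\mu+\frac\eps8\asymp\max\{\mu,\eps\},
\]
and define $\tilde F$, $\tilde f_\lambda$ and $\tilde\varphi$ accordingly. Each $\tilde f_\lambda$ has a unique minimizer $x(\lambda)$. Comparing it with a minimizer of $f_\lambda$ in the unit ball gives $\|x(\lambda)\|\le1$, and we have
\begin{equation}\label{reg}
F\le\tilde F,\qquad \tilde\varphi\le\varphi+\eps/16 .
\end{equation}
By strong convexity,
\begin{equation}\label{sc}
\frac{\tilde\mu}2\|x-x(\lambda)\|^2\le\tilde f_\lambda(x)-\tilde\varphi(\lambda)\le\frac1{2\tilde\mu}\|\nabla\tilde f_\lambda(x)\|^2 .
\end{equation}
Let $\cT_i(x,s)$ be the Taylor polynomial of order $p$ of $\tilde f_i$ at $x$. Since $\nabla^p\tilde f_i$ is $2$-Lipschitz continuous,
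\begin{equation}\label{taylor}
|\tilde f_i(x+s)-\cT_i(x,s)|\le2\|s\|^{p+1},\qquad \|\nabla\tilde f_i(x+s)-\nabla_s\cT_i(x,s)\|\le2\|s\|^p .
\end{equation}

High-order information will be used in two ways. The first is to minimize one weighted sum by an optimal method.

\begin{proposition}[{\cite{Nesterov} for $p=1$; \cite[Theorem~5]{KG} for $p\ge2$}]\label{prop:tensor}
Let $f$ be convex with $2$-Lipschitz continuous $p$th derivative, and let a point within a known distance $R_0$ of a minimizer be given. A deterministic method finds $x$ with $f(x)\le\min f+\delta$ using at most $C\bigl(1+(R_0^{p+1}/\delta)^{2/(3p+1)}\bigr)$ evaluations.
\end{proposition}

The second is to serve many weighted sums with one evaluation. For this we use the regularized model of~\cite{BGMST}, which also underlies~\cite{CDM,HOP}.

\begin{proposition}\label{prop:model}
Let $r\in(0,1]$, $\lambda\in\Lambda$ and $\tilde f_\lambda(x)\le\tilde\varphi(\lambda)+\tilde\mu r^2/2$. Let $s$ be a global minimizer of
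\begin{equation}\label{model}
\sum_{i=1}^m\lambda_i\cT_i(x,s)+2\|s\|^{p+1},
\end{equation}
and set $y_i:=\cT_i(x,s)+2\|s\|^{p+1}$. Then $\|x+s\|\le2$, $\|y\|\le C$, $\tilde F(x+s)\le y$, and
\[
\lambda^Ty\le\tilde\varphi(\lambda)+4r^{p+1},\qquad \tilde f_\lambda(x+s)\le\tilde\varphi(\lambda)+Cr^{2p}/\tilde\mu .
\]
\end{proposition}

\begin{proof}
The inequality $\tilde F(x+s)\le y$ follows from~\eqref{taylor}. Comparing $s$ with the zero step gives $\tilde f_\lambda(x+s)\le\lambda^Ty\le\tilde f_\lambda(x)$. By~\eqref{sc}, both $x$ and $x+s$ are then within distance $r$ of $x(\lambda)$. Hence they have norm at most $2$, and $\|s\|\le2r$ and $\|y\|\le C$.

Comparing $s$ with the step $x(\lambda)-x$ and using~\eqref{taylor} gives the bound on $\lambda^Ty$. The gradient of~\eqref{model} vanishes at $s$, so~\eqref{taylor} also gives $\|\nabla\tilde f_\lambda(x+s)\|\le2(p+2)(2r)^p$. The last claim now follows from~\eqref{sc}.
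\end{proof}

\section{SHOP: a Staged High-Order algorithm for Pareto-front reconstruction}\label{sec:shop}
For a finite set $X$ of evaluated points, let $\tilde\varphi_X(\lambda):=\min_{x\in X}\tilde f_\lambda(x)$. We call $X$ \emph{$\delta$-accurate} if $\tilde\varphi_X\le\tilde\varphi+\delta$ on $\Lambda$. Algorithm SHOP builds such a set in stages, dividing $\delta$ by four at each stage and using the previous set for warm starts.

The weights are chosen by proximal steps from the points of a net. This adapts Dudley's construction~\cite{Dudley}, through Minty's parametrization of a monotone graph~\cite{Minty}. Let $\Pi$ be the orthogonal projection onto $\one^\perp\subset\R^m$, let $C_0$ bound $\|\tilde F\|$ on the ball of radius $2$ for all $F$ in the class, and set
\[
\mathcal A:=\{a\in\one^\perp:\|a\|\le1+C_0\}.
\]

\begin{algorithm}[ht]
\caption{SHOP$(\delta)$}
\begin{algorithmic}[1]
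\State \textbf{given} $\delta\in(0,\tilde\mu]$, let $J$ be the largest integer with $4^J\delta\le\tilde\mu$, and set $X=\{0\}$
\For{$j=J,J-1,\ldots,0$}
\State set $X\leftarrow\texttt{Refine}(X,4^j\delta)$
\EndFor
\State \textbf{return} $X$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Refine}$(X,\delta)$}
\begin{algorithmic}[1]
\State set $Y=X$ and choose a $\sqrt\delta$-net of $\mathcal A$ with at most $C\delta^{-d/2}$ points
\ForAll{$a$ in the net}
\Repeat
\State compute the maximizer $\lambda$ of $\tilde\varphi_Y(\lambda)-\frac12\|\lambda-a\|^2$ over $\Lambda$
\State starting from the best point of $X$ for $\tilde f_\lambda$, find $x$ with $\tilde f_\lambda(x)\le\tilde\varphi(\lambda)+\delta/8$\label{line:solve}
\State evaluate at $x$, and add $x$ to $Y$ if $\tilde f_\lambda(x)<\tilde\varphi_Y(\lambda)-3\delta/8$
\Until{$x$ is not added}
\EndFor
\State \textbf{return} $Y$
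\end{algorithmic}
\end{algorithm}

Line~\ref{line:solve} of \texttt{Refine} uses the method of Proposition~\ref{prop:tensor} with $R_0=\sqrt{8\delta/\tilde\mu}$.

\begin{proposition}\label{prop:refine}
For $\delta\le\tilde\mu$, \texttt{Refine} executes line~\ref{line:solve} at most $C\delta^{-d/2}$ times and returns a $\delta$-accurate set.
\end{proposition}

\begin{proof}
Each net point accounts for one execution that adds no point, so it suffices to count the added points. Suppose that $x$ is added with weight $\lambda$, and later $x'$ is added with weight $\lambda'$. With $v:=\tilde F(x)-\tilde F(x')$, we have $(\lambda')^Tv>3\delta/8$ and $\lambda^Tv\le\delta/8$. Since $\lambda'-\lambda\in\one^\perp$,
\[
\|\Pi(\lambda'-\tilde F(x'))-\Pi(\lambda-\tilde F(x))\|^2=\|\lambda'-\lambda+\Pi v\|^2\ge4(\lambda'-\lambda)^Tv>\delta .
\]
By~\eqref{sc}, added points have norm at most $3/2$. The vectors $\Pi(\lambda-\tilde F(x))$ therefore form a $\sqrt\delta$-separated subset of the $d$-dimensional ball $\mathcal A$, and there are at most $C\delta^{-d/2}$ of them.

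To prove accuracy, fix $\lambda\in\Lambda$, let $y:=\tilde F(x(\lambda))$, and take a net point $a$ within $\sqrt\delta$ of $\Pi(\lambda-y)$. Let $\lambda+u$ be the last weight computed for $a$, and let $Y$ be the set at that moment. No point was added, so
\[
\tilde\varphi_Y(\lambda+u)\le\tilde\varphi(\lambda+u)+\delta/2\le\tilde\varphi(\lambda)+y^Tu+\delta/2 .
\]
Using the maximality of $\lambda+u$ and the fact that $u\in\one^\perp$, we obtain
\begin{align*}
\tilde\varphi_Y(\lambda)&\le\tilde\varphi_Y(\lambda+u)-(\lambda-a)^Tu-\tfrac12\|u\|^2\\
&\le\tilde\varphi(\lambda)+\tfrac\delta2+(a-\Pi(\lambda-y))^Tu-\tfrac12\|u\|^2\le\tilde\varphi(\lambda)+\delta .
\end{align*}
Later additions can only decrease $\tilde\varphi_Y$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\eps\in(0,1]$ and $\mu\in[0,1]$. For every $F\in\cF(\mu)$, a deterministic algorithm computes an $\eps$-reconstruction with at most $C\cN_p(\eps,\mu)$ evaluations, and a certified $\eps$-reconstruction with at most $C\cN_{p+1}(\eps,\mu)$ evaluations.
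\end{theorem}

\begin{proof}
Consider a stage of SHOP$(\delta)$ with accuracy $\delta'$. The starting point in line~\ref{line:solve} is within $\sqrt{8\delta'/\tilde\mu}$ of $x(\lambda)$. At the first stage this holds because $\delta'>\tilde\mu/4$. At the others it follows from~\eqref{sc}, because $X$ is $4\delta'$-accurate. By Propositions~\ref{prop:tensor} and~\ref{prop:refine}, the stage costs at most $CW(\delta')$ evaluations, where
\[
W(\delta):=\delta^{-d/2}\Bigl(1+\bigl(\delta^{p-1}/\tilde\mu^{p+1}\bigr)^{1/(3p+1)}\Bigr).
\]
Since $d/2-(p-1)/(3p+1)\ge1/6$, we have $W(4\delta)\le4^{-1/6}W(\delta)$. The total cost is thus at most $CW(\delta)$. Let $X$ be the output, and let $x_\lambda$ be its best point for $\tilde f_\lambda$.

If $\kappa\ge1$, take $\delta=\eps/8$, $\xi(\lambda)=x_\lambda$ and $y(\lambda)=\tilde F(x_\lambda)$. Then~\eqref{select} holds by~\eqref{reg}, both maps are known, and $W(\delta)\asymp\eps^{-d/2}\kappa^{2/(3p+1)}$. Lemma~\ref{lem:select} proves both claims.

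If $\kappa<1$, then $\mu>\eps$ and $\tilde\mu\asymp\mu$. Take $\delta=\tilde\mu r^2/2$ and $\xi(\lambda)=x_\lambda+s$, with $s$ given by Proposition~\ref{prop:model}. Computing $s$ needs no new evaluation, and
\[
W(\delta)\asymp(r\sqrt\mu)^{-d}\bigl(1+(r^{p-1}/\mu)^{2/(3p+1)}\bigr).
\]
For a reconstruction, take $r=c(\mu\eps)^{1/(2p)}$ and $y(\lambda)=\tilde F(\xi(\lambda))$, which need not be known. For a certified one, take $r=c\eps^{1/(p+1)}$ and the known vector $y$ of Proposition~\ref{prop:model}. For small $c$, that proposition and~\eqref{reg} give~\eqref{select}.

In the first case, $r^{p-1}/\mu\asymp\kappa^{1/p}<1$ and $(r\sqrt\mu)^{-1}\asymp\eps^{-1/2}\kappa^{1/p}$. In the second, $r^{p-1}/\mu\asymp\kappa^{2/(p+1)}<1$ and $(r\sqrt\mu)^{-1}\asymp\eps^{-1/2}\kappa^{1/(p+1)}$. Lemma~\ref{lem:select} completes the proof.
\end{proof}

\section{A folded Pareto set}\label{sec:fold}
By Proposition~\ref{prop:refine} and~\eqref{sc}, the set $\{x(\lambda):\lambda\in\Lambda\}$ is covered by $C(r\sqrt{\tilde\mu})^{-d}$ balls of radius $r$. We now build a problem whose Pareto set passes through that many disjoint cells, each of which can be modified independently.

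Fix a convex $C^\infty$ function $\psi:\R\to\R$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Its derivatives of all positive orders are bounded, and
\begin{equation}\label{ramp}
0\le\psi'\le1,\qquad \max\{0,s-1\}\le\psi(s)\le\max\{0,s\}.
\end{equation}

\subsection{The folding construction}
In the next lemma, coordinates are numbered from $0$, and $e_l$ is the $l$th coordinate vector.

\begin{lemma}\label{lem:fold}
Let $k\ge0$ be an integer, $\nu:=4^{-k}$ and $r\in(0,1]$. There are a $C^\infty$ function $g:\R^{k+1}\to\R$, a positive diagonal matrix $B$ and a finite set $Z\subset\R^{k+1}$ with the following properties, where $c_0\in(0,1]$ and $\bar\beta$ are absolute constants.
\begin{enumerate}
\item $\|\nabla g(0)\|\le C$, and for each $j\ge2$, $\|\nabla^jg\|$ is bounded by a constant depending only on $j$.
\item $\nabla^2g\succeq\nu I$, $\nabla^2g\succeq c_0\nu r^2B^2$, and $\|B\|\le\max\{1/r,(k+1)^6\}$.
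\item If $\nabla g(z)=\tau e_0$, then $\|z\|\le|\tau|+C$.
\item Each $\zeta\in Z$ satisfies $\nabla g(\zeta)=\tau e_0$ for some $|\tau|\le\bar\beta$. Moreover, $|Z|\ge(2r\sqrt\nu)^{-1}$, and $\|B(\zeta-\zeta')\|\ge2$ for distinct $\zeta,\zeta'\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\eta_l:=(1+\min\{l,k-l\})^{-2}$ for $l=0,\ldots,k$. Then $\eta_0=\eta_k=1$ and $\sum_l\eta_l<4$. Set $\beta_k:=1$ and $\beta_l:=(1+3\eta_l)\beta_{l+1}$, so that $1\le\beta_l\le\bar\beta:=\exp(12)$. For $l<k$, define the convex function
\[
\pi_l(t,t'):=\beta_{l+1}\Biggl[\frac{t'}4+\eta_l\sum_{\sigma=\pm1}\psi\Bigl(\frac{\sigma t-(t'+\beta_{l+1})/2}{\eta_l}-1\Bigr)\Biggr].
\]
Define $g_l(u_l,\ldots,u_k)$ by the backward recursion
\[
g_k:=\tfrac12u_k^2,\qquad g_l:=\tfrac{\eta_l}2u_l^2+\pi_l(u_l,u_{l+1})+\tfrac14g_{l+1},
\]
which gives
\begin{equation}\label{g0}
g_0(u)=\sum_{l=0}^k4^{-l}\frac{\eta_l}2u_l^2+\sum_{l=0}^{k-1}4^{-l}\pi_l(u_l,u_{l+1}).
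\end{equation}
Finally, let
\[
z_l=\eta_l^2u_l,\qquad g(z):=g_0(u),\qquad B:=\diag(\eta_0^{-3},\ldots,\eta_{k-1}^{-3},r^{-1}).
\]

(i) For $j\ge1$, $\|\nabla^j\pi_l\|$ is at most $\eta_l^{1-j}$ times a constant depending on $j$. Also $\eta_l^{-1}\le(l+1)^2$. In the variables $z$, the terms with index $l$ in~\eqref{g0} thus have $j$th derivative at most $4^{-l}(l+2)^{6j}$ times a constant depending on $j$. This holds everywhere if $j\ge2$, and at the origin if $j=1$. These bounds are summable over $l$.

(ii) The quadratic terms give $\nabla^2g\succeq\diag(4^{-l}\eta_l^{-3})\succeq\diag(4^{-l})\succeq\nu I$. We have $\nu r^2B_{kk}^2=4^{-k}$, and for $l<k$,
\[
\nu r^2B_{ll}^2\le4^{-l}\cdot4^{-(k-l)}(1+k-l)^{12}\le4^{-l}/c_0
\]
for a suitable $c_0$. The bound on $\|B\|$ follows from $\eta_l^{-1}\le(k+1)^2$.

(iii) The gradients of the functions $\pi_l$ are uniformly bounded, so $|4^l\partial_lg_0(u)-\eta_lu_l|\le C$. If $\nabla g(z)=\tau e_0$, then also $\nabla g_0(u)=\tau e_0$. Hence $|z_0|\le|\tau|+C$, and $|z_l|=\eta_l|\eta_lu_l|\le C\eta_l$ for $l\ge1$. Summing gives the claim.

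(iv) Call $(u_l,\ldots,u_k)$ \emph{good} if $|u_l|\le\beta_l$ and $\nabla g_l=\tau e_l$ at this point, with $|\tau|\le\beta_l$. Every $u_k\in[-1,1]$ is good. We show that each good point has two good extensions.

Let $(u_{l+1},\ldots,u_k)$ be good, with $\nabla g_{l+1}=\tau'e_{l+1}$, and write $\beta:=\beta_{l+1}$. Choose $s\in[0,1]$ with $\psi'(s)=(\tau'+\beta)/(2\beta)$, and set
\[
u_l:=\pm\Bigl(\frac{u_{l+1}+\beta}2+\eta_l(1+s)\Bigr).
\]
One of the two arguments of $\psi$ in $\pi_l$ equals $s$. The other is negative, because $u_{l+1}+\beta\ge0$. Therefore
\[
\partial_{l+1}g_l=\frac{\beta+\tau'}4-\frac\beta2\psi'(s)=0,\qquad \partial_lg_l=\eta_lu_l\pm\beta\psi'(s),
\]
and the other partial derivatives vanish. Moreover,
\[
\eta_l\le|u_l|\le\beta+2\eta_l\le\beta_l,\qquad |\partial_lg_l|\le\beta+\eta_l(\beta+2\eta_l)\le\beta_l .
\]
Both extensions are thus good.

Start from the points $u_k\in2r\mathbb Z\cap[-1,1]$, of which there are at least $1/(2r)$, and extend them in both ways $k$ times. Let $Z$ be the resulting set in the variables $z$. Then $|Z|\ge2^k/(2r)$. Given two distinct points of $Z$, consider the largest index $l$ at which they differ. If $l=k$, they differ there by at least $2r$. Otherwise their $l$th entries are opposite, and differ by at least $2\eta_l^3$. In both cases $\|B(\zeta-\zeta')\|\ge2$.
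\end{proof}

\begin{remark}
Each fold doubles the number of branches and divides the height by four, at the price of a factor $1+3\eta_l$ in the range. A constant $\eta_l$ would lose a power of $\nu$. Our sequence is summable, so the total loss is bounded. It is of order one near $l=0$, as smoothness requires, and near $l=k$, as the second inequality in (ii) requires.
\end{remark}

\subsection{A family of multiobjective problems}
Take $d$ copies of the construction, and let $G(z):=\sum_{j=1}^dg(z^j)$ for $z=(z^1,\ldots,z^d)$. From now on, $B$ denotes the corresponding block diagonal matrix and $Z$ the product set, so that
\begin{equation}\label{K}
K:=|Z|\ge(2r\sqrt\nu)^{-d}.
\end{equation}
Let $E\cong\R^d$ be spanned by the vectors $e_0$ of the $d$ blocks. Let $b_1,\ldots,b_m\in E$ be the vertices of a fixed simplex containing $[-\bar\beta,\bar\beta]^d$. For each $\zeta\in Z$, there is $\lambda^\zeta\in\Lambda$ with $\sum_i\lambda_i^\zeta b_i=\nabla G(\zeta)$.

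The \emph{cell} of $\zeta$ is $\{z:\|B(z-\zeta)\|<1\}$, and its \emph{core} is $\{z:\|B(z-\zeta)\|\le1/2\}$. The cells are pairwise disjoint. Let $\chi_\zeta(z):=\chi(\|B(z-\zeta)\|^2)$, where $\chi:\R\to[0,1]$ is a fixed $C^\infty$ function equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Thus $\chi_\zeta=1$ on the core, and $\chi_\zeta$ vanishes near every point outside the cell.

Let $\gamma:=c_1\nu r^2$, where $0<c_1\le c_0/96$. By Lemma~\ref{lem:fold}(ii),
\begin{equation}\label{breg}
D_\zeta(z):=G(z)-G(\zeta)-\nabla G(\zeta)^T(z-\zeta)>12\gamma\quad\text{outside the core of }\zeta .
\end{equation}
Our hard problems have additional variables $w$ and the form
\begin{equation}\label{family}
f_i(z,w):=G(z)-b_i^Tz+\frac\nu2\|w\|^2+P(z,w),\qquad i=1,\ldots,m .
\end{equation}
We call a $C^\infty$ function $P$ \emph{admissible} if, everywhere,
\begin{subequations}
\begin{gather}
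P(z,w)\ge-\gamma,\qquad P(z,0)\le9\gamma,\label{P1}\\
\nabla^2P\succeq-\tfrac12\diag(\nabla^2G,\nu I),\label{P2}\\
\|\nabla P(0)\|\le C_1,\qquad \|\nabla^jP\|\le C_1,\quad j=2,\ldots,p+1.\label{P3}
\end{gather}
\end{subequations}
In Section~\ref{sec:lower}, we fix $c_1$ small enough and then $C_1$ large enough, both depending only on $m$ and $p$. We say that a list \emph{meets} a core if it contains a point $(z,w)$ with $z$ in that core.

\begin{lemma}\label{lem:family}
There are constants $C_*\ge1$ and $c_2\in(0,1/4]$ such that, for every admissible $P$,
\begin{enumerate}
\item the rescaled problem $C_*^{-(p+2)}F(C_*\,\cdot)$ belongs to $\cF(\nu/(2C_*^p))$;
\item with the corresponding reference point $\rho=F(0)+2C_*^{p+2}\one$, every weak $c_2\gamma$-reconstruction of $F$ meets more than $K/2$ cores.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{P2}, each $f_i$ is $\nu/2$-strongly convex. By~\eqref{P3} and Lemma~\ref{lem:fold}(i), its gradient at the origin and its derivatives of orders $2,\ldots,p+1$ are bounded by $C$. Let $z_\lambda$ minimize $G(z)-\sum_i\lambda_ib_i^Tz$. Then $\|z_\lambda\|\le C$ by Lemma~\ref{lem:fold}(iii). Comparing the minimizer $(z,w)$ of $f_\lambda$ with $(z_\lambda,0)$ and using~\eqref{P1} gives
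\[
\frac\nu2\bigl(\|z-z_\lambda\|^2+\|w\|^2\bigr)\le10\gamma\le10\nu .
\]
So this minimizer also has norm at most $C$. Any $C_*$ exceeding these constants satisfies (i).

(ii) For $\zeta\in Z$, let $Q_\zeta\subset\R^m$ consist of the vectors $y(t,s)$ with entries
\[
y_i(t,s):=G(\zeta+t)-b_i^T(\zeta+t)+s,\qquad t\in E,\quad\|t\|\le c\sqrt\gamma,\quad s\in[9\gamma,10\gamma],
\]
where $c$ is small enough that $D_\zeta(\zeta+t)\le\gamma$. The map $y$ is the volume-preserving shear $(t,s)\mapsto(t,s+G(\zeta+t))$ followed by an affine map. The linear part of the latter is fixed, and it is invertible because the $b_i$ are affinely independent. Hence $\vol(Q_\zeta)\ge c\gamma^{1+d/2}$.

By~\eqref{P1}, we have $F(\zeta+t,0)\le y(t,s)\le F(0)+C\one$. After increasing $C_*$ if needed, $Q_\zeta$ lies in the region measured by $HI(F(\R^n))$.

Suppose that $F(z,w)\le y(t,s)$. Multiplying by $\lambda^\zeta$ and using~\eqref{P1} gives $D_\zeta(z)-\gamma\le D_\zeta(\zeta+t)+s\le11\gamma$. By~\eqref{breg}, $z$ is in the core of $\zeta$. Consequently, the sets $Q_\zeta$ are pairwise disjoint, and a list that misses the core of $\zeta$ covers no point of $Q_\zeta$. A list that misses at least $K/2$ cores therefore has hypervolume gap at least $cK\gamma^{1+d/2}$. By~\eqref{K}, this exceeds $c_2\gamma$ for small $c_2$.
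\end{proof}

\section{Lower bounds}\label{sec:lower}
We say that a task \emph{needs more than $N$ evaluations} on a family of problems if no randomized algorithm making at most $N$ evaluations solves it with probability at least $2/3$ on every member. All problems below are $C^\infty$, and an evaluation may return the derivatives of all orders. For problems of the form~\eqref{family}, hypervolumes use the reference point of Lemma~\ref{lem:family}.

\subsection{Hiding a sign in each cell}
\begin{proposition}\label{prop:sign}
Let $\alpha:=c_1\min\{\nu r^2,r^{p+1}\}$. On the problems~\eqref{family} with $w\in\R$ and $P$ admissible, each of the following tasks needs more than $K/2$ evaluations:
\begin{enumerate}
\item computing a weak $c_2\alpha^2/(\nu r^2)$-reconstruction;
\item computing a certified $\alpha$-reconstruction.
\end{enumerate}
\end{proposition}

\begin{proof}
Take independent uniform signs $\sigma_\zeta$. For (i) and (ii), respectively, let
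\[
P:=\alpha\sin(w/r)\sum_{\zeta\in Z}\sigma_\zeta\chi_\zeta(z),\qquad P:=\alpha\sum_{\zeta\in Z}\sigma_\zeta\chi_\zeta(z).
\]
Since $|P|\le\alpha\le\gamma$, condition~\eqref{P1} holds. In the variables $(B(z-\zeta),w/r)$, each summand is $\alpha$ times a function whose derivatives are bounded independently of the dimension. The supports are disjoint, so $\nabla^2P\succeq-C\alpha\diag(B^2,r^{-2})$ with $C$ independent of $c_1$. This gives~\eqref{P2} for small $c_1$. For $1\le j\le p+1$, we also have
\[
\|\nabla^jP\|\le C\alpha\max\{1/r,(k+1)^6\}^{p+1}\le C\max\{1,4^{-k}(k+1)^{6(p+1)}\},
\]
which gives~\eqref{P3}.

An evaluation at $(z,w)$ depends only on the sign of the cell containing $z$, if there is one. After at most $K/2$ evaluations, at least $K/2$ cells are unvisited. Conditionally on the run, their signs are still uniform.

(i) Since $\alpha^2/(\nu r^2)\le\gamma$, Lemma~\ref{lem:family} shows that a correct output meets the core of an unvisited cell. Let $(z,w)$ be its first such point, and let $\zeta$ be the centre of that cell. For this $z$, all objectives depend on $w$ through the same term
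\[
h(w):=\frac\nu2w^2+\sigma_\zeta\alpha\sin(w/r).
\]
If $\sigma_\zeta w\ge0$, then $h(w)\ge0$. Indeed, both terms are nonnegative for $|w|\le\pi r$, and the first exceeds $\alpha$ otherwise. On the other hand, $\sin s\ge5s/6$ on $[0,1]$ gives
\[
h\bigl(-\sigma_\zeta\alpha/(\nu r)\bigr)\le-\alpha^2/(3\nu r^2).
\]
As $c_2\le1/4$, efficiency forces $\sigma_\zeta w<0$. This has conditional probability at most $1/2$.

(ii) By~\eqref{breg}, the point $(\zeta,0)$ minimizes $f_{\lambda^\zeta}$. Hence $\varphi(\lambda^\zeta)=G(\zeta)-\nabla G(\zeta)^T\zeta+\sigma_\zeta\alpha$. For a certified $\alpha$-reconstruction, $\min_j(\lambda^\zeta)^Ty^j$ lies in $[\varphi(\lambda^\zeta),\varphi(\lambda^\zeta)+\alpha]$. A correct output thus determines every sign, and again the success probability is at most $1/2$.
\end{proof}

\subsection{Hiding a hard convex problem in each cell}
We now place a smoothed Nemirovski--Yudin function~\cite{NY,GN} in each cell. Its directions are hidden at random, as in~\cite{WS,GKNS}. The use of a compactly supported product kernel to obtain dimension-free derivative bounds is taken from~\cite[Appendix~D.3]{Loginov}. The additional property that we need is that an evaluation outside a cell reveals no new direction of that cell. It comes from the second alternative in (iii) below.

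\begin{lemma}\label{lem:max}
For each integer $T\ge1$, there is a convex $C^\infty$ function $M:\R^T\to\R$ with the following properties.
\begin{enumerate}
\item $\|\nabla^jM\|\le C$ for $j=1,\ldots,p+1$.
\item $\max_iu_i-4T-1\le M(u)\le\max_iu_i$.
\item Let $0\le t\le T$ and $|u_i|<1$ for all $i>t$, and let $u'$ be obtained by setting these entries to zero. If $t\ge1$ and $|u_t|<1$, or if $\max\{M(u),M(u')\}>0$, then $M(u)=M(u')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an even $C^\infty$ function $\vartheta$ supported in $[-1/p,1/p]$ with $\int\vartheta^2=1$, and let $\Theta(u):=\prod_{i=1}^T\vartheta(u_i)$. Let $\omega\in[-1,1]^T$ be the sum of $p$ independent vectors with density $\Theta^2$. Define
\[
M(u):=\mathbb E\max_{1\le i\le T}(u_i+\omega_i-4i).
\]
Convexity, smoothness and (ii) are immediate.

The partial derivatives of $\Theta$ are orthogonal in $L^2$, because $\int\vartheta\vartheta'=0$. For each unit vector $e$, it follows that
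\[
\|\partial_e(\Theta^2)\|_{L^1}\le2\|\Theta\|_{L^2}\|\partial_e\Theta\|_{L^2}=2\|\vartheta'\|_{L^2}.
\]
Now $M$ is the convolution of a $1$-Lipschitz function with $p$ copies of $\Theta^2$. Applying one derivative to that function and at most one to each kernel proves (i).

For (iii), the terms of the maximum with $i>t$ are smaller than $-2-4t$, at both $u$ and $u'$ and for every $\omega$. If $|u_t|<1$, the term with index $t$ exceeds $-2-4t$. If $M(u)$ or $M(u')$ is positive, then some $i\le t$ has $u_i-4i>-1$, so its term exceeds $-2$. In either case, the indices $i>t$ never attain the maximum.
\end{proof}

\begin{proposition}\label{prop:chain}
Let $T\ge1$ be an integer with $T^{(3p+1)/2}\le r^{p-1}/\nu$. On the problems~\eqref{family} with $P$ admissible, computing a weak $c_2\gamma$-reconstruction needs more than $KT/2$ evaluations.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Set
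\[
\Gamma:=60T^{3/2},\qquad \ell:=\frac{\sqrt{\gamma/\nu}}{23T^{3/2}},\qquad n_0:=\lceil2\Gamma^2\log(12K^2T^2)\rceil .
\]
For $\zeta\in Z$ and $i=1,\ldots,T$, draw independent uniform vectors $v_{\zeta,i}\in\{\pm n_0^{-1/2}\}^{n_0}$. Let $V_\zeta$ have columns $v_{\zeta,1},\ldots,v_{\zeta,T}$. By Hoeffding's inequality,
\begin{equation}\label{hoeff}
\mathbb P(|v_{\zeta,i}^Tu|\ge1)\le2e^{-n_0/(2\Gamma^2)}\le\frac1{6K^2T^2}\qquad\text{for each fixed $u$ with }\|u\|\le\Gamma .
\end{equation}
Call the draw \emph{regular} if $|v_{\zeta,i}^Tv_{\zeta,j}|\le1/(2T)$ for all $\zeta$ and $i\ne j$. By~\eqref{hoeff} with $u=2Tv_{\zeta,j}$, this has probability at least $5/6$. For a regular draw, $\|V_\zeta\|^2\le3/2$.

For $u\in\R^{n_0}$, define
\[
S(u):=2\sqrt{1+\|u\|^2}-\Gamma,\qquad H_\zeta(u):=S(u)+\psi\bigl(M(V_\zeta^Tu)-S(u)\bigr).
\]
The map $(s,t)\mapsto s+\psi(t-s)$ is convex and nondecreasing in each argument, so $H_\zeta$ is convex. By~\eqref{ramp} and the bound $M(V_\zeta^Tu)\le\|u\|$,
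\begin{gather}
M(V_\zeta^Tu)-1\le H_\zeta(u)\le\max\{S(u),M(V_\zeta^Tu)\},\label{H1}\\
H_\zeta(u)=S(u)>0\quad\text{if }\|u\|\ge\Gamma .\label{H2}
\end{gather}
Let $w$ consist of one block $w_\zeta\in\R^{n_0}$ for each $\zeta\in Z$, and set
\begin{equation}\label{Pchain}
P(z,w):=\frac\gamma T\sum_{\zeta\in Z}\psi\bigl(H_\zeta(w_\zeta/\ell)+9T\chi_\zeta(z)\bigr).
\end{equation}

\emph{Step 2: $P$ is admissible for a regular draw.} We have $P\ge0$ and $H_\zeta(0)\le0$, so~\eqref{P1} holds. Near any point, at most one summand depends on $z$. Since $\psi$ and $H_\zeta$ are convex and $0\le\psi'\le1$, the only part of $\nabla^2P$ that may fail to be positive semidefinite is a single term $9\gamma\psi'\nabla^2\chi_\zeta\succeq-C\gamma B^2$. Here $C$ is independent of $c_1$, so~\eqref{P2} holds for small $c_1$.

Let $\Xi:=\max\{1/\ell,T\|B\|\}\ge1$. By the chain rule and Lemma~\ref{lem:max}(i), each summand of $P$, including the factor $\gamma/T$, has derivatives of orders $1,\ldots,p+1$ bounded by $C(\gamma/T)\Xi^{p+1}$. We have $T/r\le1/\ell$, and the hypothesis on $T$ gives $T^p\le\nu^{-2/3}$. Therefore
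\[
\frac\gamma T\,\Xi^{p+1}\le C\nu r^{1-p}T^{(3p+1)/2}+\nu^{1/3}(k+1)^{6(p+1)}\le C .
\]
Locally, the summands depend on disjoint groups of variables. The norm of a block diagonal tensor of order at least two is the largest norm of its blocks, so $\|\nabla^jP\|\le C$ for $j=2,\ldots,p+1$. At the origin, all summands but at most one attain their minimum value zero, so $\|\nabla P(0)\|\le C$. This proves~\eqref{P3}.

\emph{Step 3: an efficient point in a core is correlated with the last direction.} Let the draw be regular, and let $(z,w)$ be $c_2\gamma$-efficient with $z$ in the core of $\zeta$. We claim that
\begin{equation}\label{decode}
\|w_\zeta/\ell\|\le\Gamma\qquad\text{and}\qquad|v_{\zeta,T}^Tw_\zeta/\ell|\ge1 .
\end{equation}
Suppose not. Then~\eqref{H1}, \eqref{H2} and Lemma~\ref{lem:max}(ii) give $H_\zeta(w_\zeta/\ell)\ge-4T-3$, and so $P(z,w)\ge\gamma(5T-4)/T\ge\gamma$.

Let $u^*:=-18T\sum_iv_{\zeta,i}$. By regularity, $v_{\zeta,i}^Tu^*\le-9T$ for all $i$, and $\|u^*\|\le23T^{3/2}$. Hence $S(u^*)\le-9T$ and, by~\eqref{H1}, $H_\zeta(u^*)\le-9T$. Let $w'$ have block $w'_\zeta=\ell u^*$ and all other blocks zero. Then $P(z,w')=0$ and $\frac\nu2\|w'\|^2\le\gamma/2$. Passing from $w$ to $w'$ lowers every objective by at least $\gamma/2>c_2\gamma$, a contradiction.

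\emph{Step 4: each evaluation reveals at most one direction.} Consider an algorithm making at most $KT/2$ evaluations, and simulate it as follows. Keep counters $t_\zeta$, initially zero, and call $v_{\zeta,i}$ \emph{hidden} if $i>t_\zeta$. When the algorithm queries $(z,w)$, increase $t_\zeta$ by one if $z$ is in the cell of $\zeta$ and $t_\zeta<T$. Then answer using~\eqref{Pchain} with all hidden vectors replaced by zero. At every moment of the simulation, the hidden vectors are independent and uniform conditionally on the random seed and the other vectors.

Say that $(z,w)$ \emph{hits} $v_{\zeta,i}$ if $\|w_\zeta/\ell\|\le\Gamma$ and $|v_{\zeta,i}^Tw_\zeta/\ell|\ge1$. Let $\mathcal B$ be the event that one of the following occurs in the simulation:
\begin{itemize}
\item a query hits a vector that was hidden just before that query;
\item for some $\zeta$, the first output point in the core of $\zeta$ hits $v_{\zeta,T}$, and $v_{\zeta,T}$ is still hidden.
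\end{itemize}
There are at most $K^2T^2/2+K\le2K^2T^2$ pairs of a point and a vector to consider. By~\eqref{hoeff}, $\mathbb P(\mathcal B)\le1/3$.

Outside $\mathcal B$, the function used to answer a query $(z,w)$ coincides with the true one near that query. To see this, consider the summand with index $\zeta$, and assume that it still has hidden vectors.
\begin{itemize}
\item If $\|w_\zeta/\ell\|>\Gamma$, the summand is locally independent of $V_\zeta$ by~\eqref{H2}.
\item Otherwise, if $z$ is in the cell of $\zeta$, the first alternative in Lemma~\ref{lem:max}(iii) applies near the query, with $t$ equal to the updated counter.
\item In the remaining case, $\chi_\zeta=0$ near $z$. At each nearby point, Lemma~\ref{lem:max}(iii) shows that the true and simulated values of $M$ are equal or both nonpositive. If both are nonpositive and $S\ge0$, then $H_\zeta=S$ in both functions. If both are nonpositive and $S<0$, then $H_\zeta\le0$ and the summand vanishes in both.
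\end{itemize}

Outside $\mathcal B$, the simulation is thus the actual run. Suppose that the draw is regular and the actual output is correct. By Lemma~\ref{lem:family}, it meets more than $K/2$ cores, while at most $K/2$ counters have reached $T$. So it meets a core whose last vector is hidden, and~\eqref{decode} shows that $\mathcal B$ must occur.

The probability of a regular draw with a correct output is therefore at most $1/3$. An algorithm that succeeded with probability $2/3$ on every regular draw would make it at least $\frac23\cdot\frac56>\frac13$.
\end{proof}

\subsection{Optimality of SHOP}
\begin{theorem}\label{th:lower}
There is $c>0$ such that the following holds for all $\eps\in(0,c]$ and $\mu\in[0,c]$. On $\cF(\mu)$, computing an $\eps$-reconstruction, or even a weak one, needs more than $c\,\cN_p(\eps,\mu)$ evaluations. Computing a certified $\eps$-reconstruction needs more than $c\,\cN_{p+1}(\eps,\mu)$ evaluations. These bounds hold for randomized algorithms, on $C^\infty$ problems of dimension polynomial in $1/\eps$, even if evaluations return derivatives of all orders.
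\end{theorem}

\begin{proof}
Let $A:=C_*^{m(p+2)}/(c_1^2c_2)$ and assume that $A\max\{\mu,\eps\}\le1$. Choose $k\ge0$ such that
\[
A\max\{\mu,\eps\}\le\nu=4^{-k}<4A\max\{\mu,\eps\}.
\]
Set $\hat\eps:=A\eps\le\nu$ and $\hat\kappa:=\hat\eps^{(p-1)/2}\nu^{-(p+1)/2}\asymp\kappa$.

By Lemma~\ref{lem:family}(i), the rescaled problems belong to $\cF(\mu)$. Undoing the scaling multiplies objective values by $C_*^{p+2}$ and hypervolumes by $C_*^{m(p+2)}$. A weak or certified $\eps$-reconstruction of a rescaled problem thus gives one of the same kind for~\eqref{family}, with accuracy $c_1^2c_2\hat\eps$. We now choose $r$ and use~\eqref{K}.

If $\hat\kappa\ge1$, take $r=\sqrt{\hat\eps/\nu}$. Then $\gamma=c_1\hat\eps$ and $r^{p-1}/\nu=\hat\kappa$. By Proposition~\ref{prop:chain} with $T=\lfloor\hat\kappa^{2/(3p+1)}\rfloor$, a weak reconstruction needs more than
\[
KT/2\ge c\,\hat\eps^{-d/2}\hat\kappa^{2/(3p+1)}
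\]
evaluations.

If $\hat\kappa<1$, take first $r=(\nu\hat\eps)^{1/(2p)}$. Then $r^{p-1}/\nu=\hat\kappa^{1/p}<1$, so $\alpha=c_1r^{p+1}$ and $\alpha^2/(\nu r^2)=c_1^2\hat\eps$. By Proposition~\ref{prop:sign}(i), a weak reconstruction needs more than $K/2\ge c\,\hat\eps^{-d/2}\hat\kappa^{d/p}$ evaluations.

Still for $\hat\kappa<1$, take next $r=\hat\eps^{1/(p+1)}$. Then $r^{p-1}/\nu=\hat\kappa^{2/(p+1)}<1$ and $\alpha=c_1\hat\eps$. By Proposition~\ref{prop:sign}(ii), a certified reconstruction needs more than $K/2\ge c\,\hat\eps^{-d/2}\hat\kappa^{d/(p+1)}$ evaluations.

These bounds agree with~\eqref{N} up to constants. By Remark~\ref{rem:weak}, those for weak reconstructions also hold for ordinary and certified ones, after decreasing $c$. Finally, the dimension is at most $d(k+1)+Kn_0$, which is polynomial in $1/\eps$ because $K\le(2^{k+1}/r)^d$.
\end{proof}

\begin{remark}\label{rem:logdim}
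The factor $\eps^{-(m-1)/2}$ needs neither a large dimension nor limited smoothness. Take $r=1$ and $\nu\asymp\eps$ in Proposition~\ref{prop:sign}(i). This gives the lower bound $c\,\eps^{-(m-1)/2}$ for convex problems in dimension $n=d(k+1)+1=\cO(m\log(1/\eps))$. For every $j\ge2$, the $j$th derivatives of these problems are bounded independently of $\eps$, by Lemma~\ref{lem:fold}(i) and the boundedness of $4^{-k}(k+1)^{6j}$ in $k$.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have found the optimal evaluation complexity of Pareto-front reconstruction with $p$th-order information in the convex and strongly convex cases left open in~\cite{HOP}. It is governed by the single number $\kappa$ in~\eqref{N}. When $\kappa\ge1$, high order can only accelerate each of $\eps^{-(m-1)/2}$ separate solves. When $\kappa<1$, one Taylor model replaces many solves, and the exponent decreases with $p$.

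Our constants depend on $m$ and $p$, the algorithm uses the parameters of Assumption~\ref{ass}, and the arithmetic cost of its subproblems is not counted. The results do not address the sharpness of the nonconvex stationarity bounds in~\cite{HOP}. They also leave open the complexity for $p\ge2$ in a fixed dimension, since our construction uses one variable for each fold.

\end{document}
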